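# Model-Free Learning in General-Sum Markov Games: Optimal Horizon Dependence via Threats, and the Price of Markov Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

In tabular MDPs and two-player zero-sum Markov games, model-free algorithms match the horizon dependence of model-based ones. They do so by freezing a reference value function near the value of the game. A general-sum game has no such value. We show that the min-gap reference rule of Feng et al. can instead be applied to the players' *threat values*. The resulting model-free algorithm learns a history-dependent $\epsilon$-correlated equilibrium in $\widetilde O(H^3SA/\epsilon^2)$ episodes for small $\epsilon$, where $H$ is the horizon, $S$ the number of states and $A$ the number of joint actions. In turn-based games it returns a pure Nash equilibrium. For Markov equilibria we obtain the same rate with a stored model, and $\widetilde O(H^4SA/\epsilon^2)$ without one. For pure Markov equilibria the extra factor is necessary: every online learner with at most $S^2/H^{13}$ bits of memory needs $\widetilde\Omega(H^4S/\epsilon^2)$ episodes, already in two-player turn-based games with two actions.

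## 1 Introduction

Multi-agent reinforcement learning studies agents that act in a common unknown environment, each with its own rewards. Two resources limit what they can learn: episodes of play and memory. Model-based algorithms store an estimate of the transition kernel, whose size is quadratic in the number of states. Model-free algorithms store only value tables [5].

For a single agent, the smaller memory costs nothing in the leading term of the sample complexity [2]. Feng et al. [1] extended this conclusion to two-player zero-sum games. Both results use a reference value function that is learned coarsely and then frozen, so that one trajectory supplies a usable sample at every step. In a general-sum game, a slight gain in accuracy can change one player's decision and thereby move another player's value by order $H$. A coarse equilibrium value is then useless as a reference. This raises the following question.

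> **Can model-free algorithms attain the optimal horizon dependence in general-sum Markov games?**

The answer depends on whether the output policy may use the history. Our contributions are as follows.

**Algorithm design.** We apply the min-gap reference of [1] to the value to which the other players can hold each player. These threat values are unique even when equilibrium values are not. Stage equilibria are computed against them and enforced by a trigger policy.

**Sample complexity bounds.** We prove three upper bounds for general-sum games and one memory–sample lower bound. For pure Nash equilibria of turn-based games with two actions, large $S$ and small $\epsilon$, they give the following numbers of episodes, up to logarithmic factors.

| | History-dependent output | Markov output |
|---|---|---|
| Model-based | $H^3S/\epsilon^2$ | $H^3S/\epsilon^2$ |
| Model-free | $H^3S/\epsilon^2$ | $H^4S/\epsilon^2$, and this is necessary |

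The rate $H^3S/\epsilon^2$ is already minimax for one agent [17]. Our lower bound also covers mixed policies with probabilities on a grid of mesh at least $1/S$. We do not prove it for arbitrary mixed policies.

**Technical analysis.** The upper bounds share one total-variance inequality, valid along history-dependent deviations. The lower bound restricts only the number of bits kept between episodes. Its main ingredient is an encoding of a bit that survives adversarial errors but stays hidden from a sequence of low-information messages.

### 1.1 Related Work

**Zero-sum games.** Liu et al. [3] obtained the $H^3$ rate with a model, and Feng et al. [1] obtained it without one. Li et al. [4] gave a model-free algorithm with Markov output.

**General-sum games.** Multi-Nash-VI [3] learns Markov Nash, correlated or coarse correlated equilibria in $\widetilde O(H^4S^2A/\epsilon^2)$ episodes. V-learning [6, 7] avoids the joint action space. With $A_i$ actions for player $i$, it needs $\widetilde O(H^5S\max_iA_i/\epsilon^2)$ episodes for history-dependent coarse correlated equilibria and $\widetilde O(H^5S\max_iA_i^2/\epsilon^2)$ for correlated ones. Decentralized algorithms with Markov output [8, 9, 10] have larger powers of $H$ and $S$.

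Li et al. [4] also state a general-sum extension of their algorithm, with a bound equivalent to $\widetilde O(H^3SA/\epsilon^2)$ episodes. By Theorem 4.3, such a guarantee cannot hold for a learner with $\widetilde O(SAH)$ memory that returns pure Markov policies on turn-based games, as greedy action selection does.

**Threat strategies.** Playing stage equilibria against minimax continuation values and punishing deviations is due to Solan and Vieille [11]. See [12] for perfect-information games and [13] for a computational use of threats. We use this construction to make variance reduction possible.

**Single-agent RL.** Stage-based updates and the reference-advantage decomposition come from [2], with a simulator precursor in [14]. Our sampling routine is a small-memory counterpart of reward-free and reward-agnostic exploration [15, 16]. Model-free optimality has recently been extended to average-reward MDPs [18].

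**Memory lower bounds.** Sun et al. [19] separate model-based from model-free learning under function approximation, using a different definition of model-free. Memory–sample tradeoffs in supervised learning go back to [20, 21]. Our construction borrows ideas from pointer chasing [22], proofs of sequential work [23], list-decodable tree codes [24], secret sharing from codes [25], and circuit gadgets for turn-based games [8, 26].

## 2 Preliminaries

We consider an episodic Markov game with $m$ players, horizon $H$, a fixed initial state $s_1$, and at most $S$ states per step. Each state has at most $A$ joint actions $a=(a_1,\dots,a_m)$. The rewards $r_{i,h}(s,a)\in[0,1]$ are known and the kernels $P_h$ are unknown. The learner controls all players during training. A game is *turn-based* if at each state only one player, its owner, has a choice.

We write $P_hV(s,a)$ and $\mathrm{Var}_hV(s,a)$ for the mean and variance of $V(s')$ under $s'\sim P_h(\cdot\mid s,a)$.

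**Policies.** States and played actions are public. At each step, a general policy draws a joint action as a function of the history and privately recommends each component to its player. A policy is *Markov* if the draw depends only on $(h,s_h)$, and *pure* if it is deterministic. A Markov policy is *$\Gamma$-granular* if its probabilities are multiples of $1/\Gamma$. Thus $\Gamma=1$ means pure.

**Learning objective.**

**Definition 2.1.** A policy is an $\epsilon$-correlated equilibrium (CE) if no player can gain more than $\epsilon$ in expected total reward by a rule that uses the public history and her own recommendations. It is an $\epsilon$-coarse correlated equilibrium (CCE) if this holds for rules that ignore the recommendations. An $\epsilon$-Nash equilibrium (NE) is an $\epsilon$-CCE in which each player acts on the public history and private randomness alone.

**Notation.** For nonnegative $g=(g_h)$, let
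$$\|g\|=\sup_\pi\mathbb E^\pi\sum_{h}g_h(s_h,a_h),$$
where the supremum is over all policies. Cauchy–Schwarz gives $\|\sqrt{gg'}\|\le\sqrt{\|g\|\|g'\|}$. Let $u(n)=\min\{1,H^3/n\}$, with $u(0)=1$. Averages over no samples are zero.

We set $\iota=C\log(2mSAHk/\delta)$, where $k$ is the budget parameter of the algorithm and $C$ is a large constant. Each event said to hold with high probability fails with probability at most $\mathrm{poly}(mSAHk)e^{-\iota}$. All of them therefore hold together with probability at least $1-\delta$.

## 3 Algorithm Design

**Min-gap references in zero-sum games.** The reference-advantage decomposition writes $P_hV=P_hV^{\rm ref}+P_h(V-V^{\rm ref})$. The first term is estimated from many episodes, at all steps in parallel. The second has small variance, so a $1/H$ fraction of the episodes suffices for it. In games, the optimistic and pessimistic value estimates need not be monotone. Feng et al. [1] therefore take the reference from the pair whose gap has been smallest so far. This works because every pair encloses the same function.

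**Threat values.** General-sum games still have one such function per player. For a payoff table $Q$, let
$$\mathrm{val}_i(Q)=\min_{\nu}\max_{a_i}\mathbb E_{a_{-i}\sim\nu}Q(a_i,a_{-i}),$$
where $\nu$ ranges over joint distributions of the other players' actions. The threat value of player $i$ is
$$V^*_{i,h}(s)=\mathrm{val}_i\big((r_{i,h}+P_hV^*_{i,h+1})(s,\cdot)\big).$$
All value functions vanish at step $H+1$.

**Sampling routine.** Exploration is handled by the following routine, given in Appendix A.

**Lemma 3.1.** For nonempty $I\subseteq[H]$ and $k'\le Hk$, the routine $\mathrm{Sample}(I,k')$ uses $O(k'\iota)$ episodes and stores $O(SAH\iota)$ numbers. It first outputs quotas $n_h(s,a)$ for $h\in I$, and then streams transitions. With high probability,
$$\sup_\pi\mathbb E^\pi\sum_{h\in I}u(n_h(s_h,a_h))=O\big(|I|H^3SA\iota^2/k'\big),$$
and the stream for $(h,s,a)$ consists of the first $n_h(s,a)$ entries of an i.i.d. sequence from $P_h(\cdot\mid s,a)$. These sequences are independent of each other, of the quotas and of the past.

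**Algorithm 1 (Threat learning with min-gap references).** The budget is $k=2^J$ with $J\ge2$. For every $(i,h,s)$, store the pair $(0,H)$. For rounds $j=1,\dots,J$:

1. Let $V^{\rm ref}_{i,h}(s)$ be the midpoint of the stored pair.
2. Call $\mathrm{Sample}([H],H2^j)$, with quotas $n_h$. Accumulate the sample averages $\widehat P_hV^{\rm ref}_{i,h+1}$.
3. For $h=H,\dots,1$, call $\mathrm{Sample}(\{h\},2^j)$, with quotas $\check n_h$ and sample averages $\check P_h$. Let $b_h=H\min\{1,\sqrt{\iota/\check n_h}\}$. For each player set
$$\begin{aligned}
\overline Q_{i,h}&=\min\{H-h+1,\ r_{i,h}+\check P_h\overline V_{i,h+1}+b_h\},\\
\underline Q_{i,h}&=\max\{0,\ r_{i,h}+\check P_h\underline V_{i,h+1}-b_h\},\\
\widehat Q_{i,h}&=\mathrm{clip}_{[\underline Q_{i,h},\overline Q_{i,h}]}\big(r_{i,h}+\widehat P_hV^{\rm ref}_{i,h+1}+\check P_h(\widehat V_{i,h+1}-V^{\rm ref}_{i,h+1})\big).
\end{aligned}$$
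Apply $\mathrm{val}_i$ at each state to obtain $\overline V_{i,h}$, $\underline V_{i,h}$ and $\widehat V_{i,h}$.
4. Wherever $(\underline V_{i,h}(s),\overline V_{i,h}(s))$ has a smaller gap than the stored pair, store it instead.

**Trigger policy.** Let $\sigma_h(s)$ be a CE of the one-step game $(\widehat Q_{i,h}(s,\cdot))_i$ from the last round. The output recommends $a\sim\sigma_h(s_h)$ until some player $i$ disobeys. From then on, the others are recommended a draw from the minimizer in $\mathrm{val}_i(\widehat Q_{i,h}(s_h,\cdot))$, and player $i$ is recommended a fixed action. In a turn-based game all these choices are taken to be pure.

**Algorithm 2 (Markov output).** For $h=H,\dots,1$, set $\widehat Q_{i,h}=r_{i,h}+\widehat P_h\widehat V_{i,h+1}$. Let $\sigma_h(s)$ be an NE, CE or CCE of this one-step game, and set $\widehat V_{i,h}(s)=\mathbb E_{a\sim\sigma_h(s)}\widehat Q_{i,h}(s,a)$. Output $\sigma$.

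The *model-based* version stores the transition counts of one call $\mathrm{Sample}([H],k)$. The *model-free* version calls $\mathrm{Sample}(\{h\},k)$ once $\widehat V_{\cdot,h+1}$ is known, and keeps only running sums.

## 4 Theoretical Analysis

### 4.1 Main Results

**Theorem 4.1.** Let $\epsilon,\delta\in(0,1)$. With a suitable budget, Algorithm 1 stores $\widetilde O(mSAH)$ numbers and uses
$$\widetilde O\big(H^3SA/\epsilon^2+H^6SA/\epsilon\big)$$
episodes. With probability at least $1-\delta$, its trigger policy is an $\epsilon$-CE. In a turn-based game it is a pure $\epsilon$-NE.

For $\epsilon\le H^{-3}$ this is the single-agent minimax rate. For two-player CE, it improves the V-learning bound by a factor of at least $H^2$.

**Theorem 4.2.** For a suitable $k=\widetilde O(H^3SA/\epsilon^2+H^5SA/\epsilon)$, Algorithm 2 outputs a Markov $\epsilon$-NE (respectively CE, CCE) with probability at least $1-\delta$. In a turn-based game the output can be taken pure. The model-based version uses $\widetilde O(k)$ episodes. The model-free version uses $\widetilde O(Hk)$ episodes and stores $\widetilde O(mSAH)$ numbers.

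The leading terms improve on [3] by factors $HS$ and $S$, respectively. In turn-based games, $O(\iota)$ bits per stored number suffice for both algorithms. Indeed, rounding the tables to multiples of $k^{-2}$, outwards for confidence bounds, changes only constants below.

**Theorem 4.3.** There are absolute constants $c,S_0>0$ with the following property. Let $S\ge S_0$, $\log^5S\le H\le S^{1/15}$ and $0<\epsilon\le S^{-7}$, and let $\Gamma\le S$ be a positive integer. Consider any randomized learner that keeps at most $S^2/H^{13}$ bits between episodes and plays at most
$$\frac{c\,H^4S}{\epsilon^2\log^{16}S}$$
episodes. Then on some two-player turn-based game with two actions, it outputs a $\Gamma$-granular Markov $\epsilon$-NE with probability at most $1/4$.

The learner may explore adaptively, know the episode index and use unlimited computation. Since $S^2/H^{13}\ge SH^2$, the memory bound leaves room for value tables, for example when $H=\lfloor S^{1/15}\rfloor$ and $\epsilon=S^{-7}$. In turn-based games, Markov NE, CE and CCE coincide.

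### 4.2 Proof Outline

We first treat Theorem 4.1. Fix a player, drop her index, and put $z=SA\iota^3/k$. The two lemmas below are proved in Appendix B.

**Step I:** The min-gap reference is close to the final estimate along every policy.

**Lemma 4.4.** With high probability, $\underline Q_h\le r_h+P_h\widehat V_{h+1}\le\overline Q_h$ in every round. Moreover, in the last round $W=\widehat V-V^{\rm ref}$ satisfies $\|(P_hW_{h+1}^2)_h\|=O(H^4\sqrt z+H^7z)$.

**Step II:** Estimation errors accumulate at the total-variance rate, up to the value that a policy gives away.

**Lemma 4.5.** Let $\widehat V_h\in[0,H]$, and suppose $\xi_h=\widehat Q_h-r_h-P_h\widehat V_{h+1}$ satisfies
$$|\xi_h|\le\sqrt{x_h\mathrm{Var}_h\widehat V_{h+1}}+y_h$$
for nonnegative $x,y$. Put $\mathcal E=2\big(H\sqrt{2\|x\|}+H\|x\|+\|y\|\big)$. For any policy, let $\mathcal F_h$ be the history up to the arrival at $s_h$, and let $g_h=\widehat V_h(s_h)-\mathbb E[\widehat Q_h(s_h,a_h)\mid\mathcal F_h]$. Then
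$$\Big|\mathbb E\sum_hr_h-\widehat V_1(s_1)+\mathbb E\sum_hg_h\Big|\le\mathbb E\sum_hg_h^++\mathcal E.$$

**Step III:** The trigger policy is a $2\mathcal E$-CE. Define
$$c_h(s)=\mathbb E_{a\sim\sigma_h(s)}\widehat Q_h(s,a)-\widehat V_h(s).$$
A CE pays each player at least her minimax value, so $c_h\ge0$. Under obedience $g_h=-c_h(s_h)$. By Lemma 4.5, the player then earns at least $\widehat V_1(s_1)+\mathbb E^\sigma\sum_hc_h(s_h)-\mathcal E$.

Now let her deviate, disobeying first at step $\tau$, with $\tau=H$ if she never does. The event $\{h\le\tau\}$ lies in $\mathcal F_h$. On it, the CE property gives $g_h\ge-c_h(s_h)$. For $h>\tau$, the punishment gives $g_h\ge0$. By Lemma 4.5 she earns at most
$$\widehat V_1(s_1)+\mathbb E\sum_{h\le\tau}c_h(s_h)+\mathcal E.$$
Couple the two plays so that their states agree through step $\tau$. Since $c_h\ge0$, the last expectation is at most $\mathbb E^\sigma\sum_hc_h(s_h)$. Her gain is therefore at most $2\mathcal E$.

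**Step IV:** Bernstein's inequality and Lemma 4.4 give $\mathcal E=O(H\sqrt z+H^5z)$. Appendix B does this calculation and also proves Theorem 4.2.

**The lower bound.** Appendix C constructs a robust encoding of a bit that low-information messages cannot reveal. Appendix D links such bits into a chain of $\widetilde\Theta(H)$ levels, along which a small-memory learner advances at most one level per phase. Appendix E builds a game whose granular Markov equilibria solve most levels. Appendix F shows that one phase can simulate $\widetilde\Theta(H^3S/\epsilon^2)$ episodes.

## 5 Conclusion

Applied to threat values, min-gap references give model-free learners the optimal horizon dependence in general-sum games. For pure equilibria of turn-based games, any two of the minimax rate, model-free memory and Markov output can be achieved together, but not all three.

Two questions remain. A finely tuned mixture can make the gates of our construction indifferent, so the model-free complexity of unrestricted mixed Markov equilibria is only placed between $H^3$ and $H^4$. Also, our trigger policies need not be subgame perfect, and we do not know whether requiring this changes the rate.

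# Supplementary Materials

## A Details of the Sampling Routine and Proof of Lemma 3.1

**One exploration run.** A run plays $k'$ episodes, greedily with respect to a table $U_h(s,a)$ initialized to $1$. Write $U_h(s)=\max_aU_h(s,a)$ and $U_{H+1}=0$. The visits to each $(h,s,a)$ are split into stages of lengths $e_1=H$ and $e_{j+1}=\lfloor(1+1/H)e_j\rfloor$. Let $\bar v$ be the average of the values $U_{h+1}(s_{h+1})$ seen during stage $j$. At the end of that stage, set
$$U_h(s,a)\leftarrow\min\Big\{U_h(s,a),\ \frac{\mathbf 1\{h\in I\}}{|I|}u(e_1+\dots+e_j)+\Big(1+\frac1H\Big)\bar v+\frac{2H\iota}{e_j}\Big\}.$$
Let $N_h(s,a)$ be the final visit counts.

**Optimism.** For $X\in[0,1]$ we have $\mathbb Ee^{-X/H}\le\exp(-(1-e^{-1/H})\mathbb EX)$, and $1-e^{-1/H}\ge1/(H+1)$. So with high probability, in every stage, the average conditional mean of the values seen is at most $(1+1/H)\bar v+2H\iota/e_j$.

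Both $U$ and $u$ are non-increasing. Backward induction then shows that the final $U$ dominates the optimal value for the rewards $\mathbf 1\{h\in I\}u(N_h)/|I|$, a value that is at most $1$. Let $\Sigma_h$ be the sum, over episodes, of $U_h(s_h)$ at the time of the visit. Then
$$\sup_\pi\mathbb E^\pi\sum_{h\in I}u(N_h(s_h,a_h))\le|I|\Sigma_1/k'.\tag{1}$$

**Bounding $\Sigma_1$.** Stage $j+1$ has at most $(1+1/H)e_j$ visits. Each triple has $O(H\iota)$ stages, and $\sum_je_j/(e_1+\dots+e_j)=O(\iota)$. Hence
$$\Sigma_h\le HSA+\Big(1+\frac1H\Big)^2\Sigma_{h+1}+O(H^2SA\iota^2)+\frac{\mathbf 1\{h\in I\}}{|I|}O(H^3SA\iota).$$
Iterating gives $\Sigma_1=O(H^3SA\iota^2)$.

**The routine.** Perform $R=2\lceil2\iota\rceil+1$ independent runs, and let $n_h(s,a)$ be the median of their counts $N_h^{(1)},\dots,N_h^{(R)}$. Then $u(n_h)\le\frac2R\sum_lu(N^{(l)}_h)$, so (1) gives the coverage bound.

Now perform $R$ further runs and stream the first $n_h(s,a)$ transitions from each triple. We may regard these runs as reading from independent i.i.d. sequences, one per triple. If a quota is not met, then the $(R+1)/2$ largest of its $2R$ i.i.d. counts all come from the first $R$ runs. By exchangeability this has probability at most $2^{-(R+1)/2}\le e^{-\iota}$. ∎

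## B Proofs of Theorems 4.1 and 4.2

In the last round of Algorithm 1, Lemma 3.1 gives
$$\iota\|u(n)\|=O(H^3z),\qquad\iota\|u(\check n)\|=O(H^4z).\tag{2}$$
The same bounds hold in round $J-1$.

**Proof of Lemma 4.4 (Step I).** The functions $\overline V_{h+1}$ and $\underline V_{h+1}$ are fixed before the samples at step $h$ are drawn. Hoeffding's inequality gives, with high probability,
$$0\le\overline Q_h-r_h-P_h\overline V_{h+1}\le2b_h,\qquad0\le r_h+P_h\underline V_{h+1}-\underline Q_h\le2b_h.$$
Since $\mathrm{val}$ is monotone, both $V_h^*$ and $\widehat V_h$ lie in $[\underline V_h,\overline V_h]$. This proves the first claim.

Let $\Delta^j_h=\overline V_h-\underline V_h$ in round $j$. Then $\Delta^j_h(s)\le\max_a(4b_h+P_h\Delta^j_{h+1})(s,a)$, so $\mathbb E^\pi\Delta_h^j(s_h)\le4\|b\|$ for every $\pi$. Also $b_h\le\sqrt{\iota u(\check n_h)/H}+Hu(\check n_h)$. By (2), $\|b\|=O(H^2\sqrt z+H^5z)$ in rounds $J-1$ and $J$.

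The pair stored before round $J$ encloses $V^*$, and by the min-gap rule its width is at most $\Delta^{J-1}$. Thus $W^2\le H(\Delta^J+\Delta^{J-1})$. Summing over $h$ proves the second claim. ∎

**Proof of Lemma 4.5 (Step II).** By telescoping, the quantity inside the absolute value equals $-\mathbb E\sum_h\xi_h$. Put $Z=\mathbb E\sum_h|\xi_h|$ and $G=\mathbb E\sum_hg_h^+$. Telescoping and Jensen's inequality give
$$\mathbb E\sum_h\mathrm{Var}_h\widehat V_{h+1}\le\mathbb E\sum_h\Big(\widehat V_h(s_h)^2-\mathbb E[P_h\widehat V_{h+1}\mid\mathcal F_h]^2\Big)\le2H(H+G+Z).$$
The last step uses $\widehat V_h(s_h)-\mathbb E[P_h\widehat V_{h+1}\mid\mathcal F_h]=g_h+\mathbb E[r_h+\xi_h\mid\mathcal F_h]$. Therefore
$$Z\le\sqrt{2H\|x\|(H+G+Z)}+\|y\|\le H\sqrt{2\|x\|}+H\|x\|+\tfrac12(G+Z)+\|y\|,$$
which gives $Z\le G+\mathcal E$. ∎

**Proof of Theorem 4.1 (Step IV).** By Lemma 4.4, clipping does not increase $|\xi_h|$. Apply Bernstein's inequality to the two sample averages, and use $\sqrt{\mathrm{Var}_hV^{\rm ref}}\le\sqrt{\mathrm{Var}_h\widehat V}+\sqrt{P_hW^2}$. With $\bar u_h=u(n_h)+u(\check n_h)$, the hypothesis of Lemma 4.5 holds for
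$$x_h=\frac{2\iota u(n_h)}{H^3},\qquad y_h=\sqrt{\frac{4\iota\bar u_hP_hW_{h+1}^2}{H^3}}+2H\iota\bar u_h.$$
If either quota is below $H^3$, it holds simply because $|\xi_h|\le H$.

By (2) and Lemma 4.4, $\|x\|=O(z)$ and $\|y\|=O(H^{5/2}z^{3/4}+H^5z)$. Since $H^{5/2}z^{3/4}=\sqrt{H\sqrt z\cdot H^4z}$, we get $\mathcal E=O(H\sqrt z+H^5z)$. By Step III, $k=\widetilde O(H^2SA/\epsilon^2+H^5SA/\epsilon)$ suffices. The algorithm uses $O(Hk\iota)$ episodes. In a turn-based game the trigger policy is a deterministic function of the public history, so it is an $\epsilon$-NE. ∎

**Proof of Theorem 4.2.** In both versions $\iota\|u(n)\|=O(H^4z)$. Given the quotas, $\widehat V_{h+1}$ is independent of the i.i.d. sequences at step $h$. By Bernstein's inequality, Lemma 4.5 applies with $x_h=2\iota u(n_h)/H^3$ and $y_h=H\iota u(n_h)$. Thus $\mathcal E=O(\sqrt{H^3z}+H^5z)$.

Under $\sigma$ we have $g_h=0$. Under any deviation allowed by the solution concept, $g_h\ge0$. Every gain is therefore at most $2\mathcal E$, which is at most $\epsilon$ for the stated $k$. ∎

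## C Proof of Theorem 4.3, Step I: Hiding a Bit

The notation of Appendices C–F is independent of that above, and $S$ is sufficiently large throughout. Circuits have bounded fan-in. We use the following result.

**Expander codes [27].** There are a constant $c_1>0$ and an unbounded sequence of lengths $n$, with bounded consecutive ratios, such that for each of them some binary linear code $\mathcal C\subseteq\mathbb F_2^n$ of rate at least $1/2$ can be decoded from any $c_1n$ errors by a circuit of size $O(n\log n)$ and depth $O(\log n)$.

**Parameters.** With $c_0$ a large even constant, set
$$q=\lceil\log_2S\rceil,\quad r=10q,\quad\Lambda=c_0q^2,\quad L=\lfloor H/(4\Lambda)\rfloor,\quad R=2\lceil\sqrt L\rceil.$$
Take a code length $n=\Theta(S/q^6)$. Let $d$ be the largest power of two such that
$$N:=2Lrd\le n/(40000L^5q^2).\tag{3}$$
Then $d=\Theta(S/(L^6q^9))$.

**Secrets and labels.** A *secret* is a uniform element $\omega$ of the group
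$$\Omega=\Big\{\omega\in(\mathbb Z_R^q)^n:\ \text{for some }\mathsf c\in\mathcal C,\ \sum_{u=1}^q\omega_{iu}=\mathsf c_iR/2\text{ for all }i\Big\}.$$
We call $\omega_i$ an *item*. Fix $\lambda\in\mathbb F_2^n$ at distance more than $n/10$ from $\mathcal C^\perp$. It exists because $|\mathcal C^\perp|\le2^{n/2}$ and a ball of that radius has at most $2^{0.47n}$ points.

The *label* of $\omega$ is the uniform bit $f=\langle\lambda,\mathsf c\rangle$. By the choice of $\lambda$, any $n/10$ coordinates of $\mathsf c$ are jointly independent of $f$. So are any $n/10$ items.

An *observation* of $\omega$ is the array $\big(\frac18e^{2\pi\mathrm i\omega_{iu}/R}+\xi_{iu}\big)_{i,u}$, with independent $\xi_{iu}\sim\mathcal N(0,I_2)$ on $\mathbb C=\mathbb R^2$.

**Protocols.** In phase $s\le L$, a *protocol* sees a fresh observation $D_s$ and emits a message $y_s\sim F_s(\cdot\mid y_{<s},D_s)$ from a finite set. Attach to this message a number $\rho_s$, uniform on $(0,F_s(y_s\mid y_{<s},D_s)]$.

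With respect to counting measure times Lebesgue measure, the transcript $\tau=(y_j,\rho_j)_{j\le s}$ has, given $\omega$, the density
$$P_s(\tau,\omega)=\prod_{j\le s}p_j,\qquad p_j=\mathbb P\big(F_j(y_j\mid y_{<j},D)\ge\rho_j\ \big|\ \omega\big).$$
Here $0\le p_j\le1$, and $p_j$ integrates to $1$ over $(y_j,\rho_j)$. Write $\|\Phi\|_2^2=\int\mathbb E_\omega|\Phi(\tau,\omega)|^2d\tau$.

Characters of $\Omega$ are restrictions of characters indexed by $\chi\in(\mathbb Z_R^q)^n$. Let $\mathcal V_D$ be the span of those with at most $D$ nonzero components $\chi_i$. Then $\dim\mathcal V_D\le(nR^q)^D\le e^{Dq^2}$. Also, $(-1)^f$ is orthogonal to $\mathcal V_D$ when $D\le n/10$.

**Lemma C.1.** For every protocol, every $s\le L$ and every integer $k\ge1$, there is $\Phi_s$ with $\Phi_s(\tau,\cdot)\in\mathcal V_{2kL}$ and $\|P_s-\Phi_s\|_2\le\eta_k:=2Le^{-k/(16L)}$.

*Proof.* Call $\chi_i$ *active* if it is not a constant vector. This depends only on the restriction of $\chi$ to the subgroup $\Omega_0=\{\mathsf c=0\}$. Let $\Pi$ be the orthogonal projection onto characters with at most $k$ active components.

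*(i) Few components are active.* Work on one coset of $\Omega_0$, where the items are independent. Let $K\phi(\omega)=\mathbb E[\phi(D_1,\dots,D_s)\mid\omega]$. By rotation invariance of the noise, $KK^*$ commutes with translations by $\Omega_0$. Its eigenfunctions are therefore the characters. The eigenvalue of $\chi$ is $\prod_i(1-\mathcal R_i)$, where $\mathcal R_i$ is the least mean squared error in estimating $\chi_i(\omega_i)$ from the observations.

Suppose $\chi_{iu}\ne\chi_{iu'}$. Add $1$ to $\omega_{iu}$ and subtract $1$ from $\omega_{iu'}$. This moves $\chi_i(\omega_i)$ by at least $2\sin(\pi/R)\ge4/R$. It moves the mean of the observations by at most $\frac18\cdot\frac{2\pi}R\sqrt{2L}<1$, and so moves their law by at most $1/2$ in total variation. The two-point bound gives $2\mathcal R_i\ge\frac12\cdot\frac12(4/R)^2$. Hence $\mathcal R_i\ge1/(8L)$.

Now $P_s(\tau,\cdot)=K\phi_\tau$, where the $\phi_\tau$ are indicators with $\int\phi_\tau\,d\tau=1$. Averaging over cosets yields
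$$\|(I-\Pi)P_s\|_2\le e^{-k/(16L)}.$$

*(ii) One phase touches few whole items.* The density of each observed coordinate dominates $\frac1{2\pi}e^{-(|x|+1/8)^2/2}$, whose integral exceeds $3/4$. So we may generate each coordinate from a fixed law with probability $3/4$. Otherwise we generate it from a law depending on $\omega_{iu}$, and call it *touched*.

The probability that more than $k$ items have all their coordinates touched is at most $(n4^{-q})^k\le e^{-2k}$. Let $\tilde p_s$ be $p_s$ with this event excluded. Multiplication by $p_s$ or $\tilde p_s$ is a contraction for $\|\cdot\|_2$. Multiplication by $p_s-\tilde p_s$ has norm at most $e^{-k}$.

*(iii) Recursion.* Put $\Phi_0=1$ and $\Phi_s=\Pi(\Phi_{s-1}\tilde p_s)$. Then $\|\Phi_s\|_2\le1$, and
$$\|P_s-\Phi_s\|_2\le e^{-k/(16L)}+\|P_{s-1}-\Phi_{s-1}\|_2+e^{-k}.$$
This gives the error bound.

Consider a product of a character of $\Phi_{s-1}$ and one of $\tilde p_s$ that survives $\Pi$. Each newly nonzero component is either active or a nonzero constant vector. At most $k$ are active. A nonzero constant vector requires a fully touched item, so at most $k$ are constant. Hence $\Phi_s(\tau,\cdot)\in\mathcal V_{2ks}$. ∎

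Now suppose $y_s=(x_s,\kappa_s)$, where $\kappa_s$ takes at most $e^N$ values. Call phase $s$ *light* if the realized $x_s$ satisfies
$$\mathbb P(x_s\mid y_{<s},D_s)\le e^N\,\mathbb P(x_s\mid y_{<s},\omega).$$

**Lemma C.2.** Let $t\le L$, and let $E_0,E_1$ be events determined by $y_1,\dots,y_t$. Then
$$\mathbb P(E_f\text{ occurs and phases }1,\dots,t-1\text{ are light})\le\tfrac12\big(\mathbb P(E_0)+\mathbb P(E_1)\big)+e^{-N}.$$

*Proof.* Put $a=120NL^3q^2$. Call a transcript $\tau$ of length $t-1$ *common* if $\bar P(\tau):=\mathbb E_\omega P_{t-1}(\tau,\omega)\ge e^{-a}$. Common transcripts have total measure at most $e^a$.

We first show that light transcripts are rarely uncommon. In a light phase, $\rho_s\le e^N\mathbb P(x_s\mid y_{<s},\omega)$. Such pairs $(y_s,\rho_s)$ have measure at most $e^{2N}$. So the probability that phase $s$ is light and $p_s<e^{-4N}$ is at most $e^{-2N}$.

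Every Fourier coefficient of $P_{t-1}(\tau,\cdot)$ has modulus at most $\bar P(\tau)$. Applying Lemma C.1 with $k=56NL^2$ gives
$$\begin{aligned}
\mathbb P\big(\tau\text{ uncommon},\ P_{t-1}\ge e^{-4NL}\big)&\le e^{4NL}\int_{\rm uncommon}\mathbb E_\omega P_{t-1}^2\,d\tau\\
&\le e^{4NL}\big(\eta_k^2+e^{2kLq^2}e^{-a}\big)\le e^{-2N}.
\end{aligned}$$

Next we show that common transcripts hide the label. Fix $z\in\{0,1\}$ and replace the message of phase $t$ by the indicator of $E_z$. Transcripts with a common prefix and last message $1$ have measure at most $e^a$. Apply Lemma C.1 with $k=16La$. By (3), $2kL\le n/10$, so $\Phi_t(\tau,\cdot)$ is orthogonal to $(-1)^f$. Cauchy–Schwarz gives
$$\big|\mathbb E[(-1)^f\mathbf 1\{E_z,\ \tau\text{ common}\}]\big|\le e^{a/2}\eta_k\le e^{-2N}.$$
Thus $\mathbb P(E_z,\ \tau\text{ common},\ f=z)\le\frac12\mathbb P(E_z)+\frac12e^{-2N}$. The errors total at most $(L+2)e^{-2N}\le e^{-N}$. ∎

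## D Proof of Theorem 4.3, Step II: A Chain of Hidden Bits

Take $N$ independent secrets, indexed by *columns* $(\ell,b,j)\in[L]\times[2r]\times[d]$. We call $\ell$ the *level*, $(\ell,b)$ the *block*, and the parity of $b$ the *side*.

A *key* of level $\ell$ is a string $w$ of length $\ell-1$ over the alphabet $\{0,1\}^{2r}$. A pointer map $J$ assigns to $w$ the $2r$ columns $(\ell,b,J_b(w))$. Let $f(w)\in\{0,1\}^{2r}$ list their labels. In a string $v$, the letter $v_\ell$ is *correct* if $v_\ell=f(v_1\cdots v_{\ell-1})$. The *score* of $v$ is its number of correct letters minus its number of incorrect ones.

Fix a set $\mathcal K$ of columns and a side $\sigma$. A key is *covered* if at least $r/10$ of its $r$ columns on side $\sigma$ lie in $\mathcal K$. A key of length $l$ is *listed* if, for every $0\le l'\le l$, at least half of its prefixes of lengths $l',\dots,l$ are covered. Put $\beta=2^{-100}$.

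**Lemma D.1.** There is a map $J$, computable by circuits of size $O(n)$ and depth $O(q^2)$, such that at most $N$ keys are listed whenever $|\mathcal K|\le\beta d$.

*Proof.* Let $\nu=2r(L+q)$ and encode keys injectively in $\mathbb F_{2^\nu}$. Read $J(w)$ from the bits of a random polynomial of degree less than $N+L$, evaluated at $w$. The values $J(w)$ are $(N+L)$-wise independent. A field multiplication has size $O(\nu^3)$ and depth $O(\log\nu)$. So $J$ has size $O(N\nu^3)=O(n)$ and depth $O(q^2)$. For fixed $(\mathcal K,\sigma)$, a key is covered with probability at most $2^r\beta^{r/10}=2^{-9r}$.

Suppose more than $N$ keys are listed. Add their root paths one at a time, until the resulting subtree has $s$ nodes with $N<s\le N+L$. Each addition is a final segment of a path, so at least half of these nodes are covered. There are at most $4^s4^{rs}$ rooted subtrees with $s$ nodes. The probability that this happens for some $(\mathcal K,\sigma)$ is therefore at most
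$$2\cdot2^N\sum_{s>N}\big(8\cdot4^r\cdot2^{-4.5r}\big)^s<1.\qquad∎$$

Fix this $J$. A *phase learner* has a state $x_t$ of $M$ bits. It computes $x_t$, possibly at random, from $x_{t-1}$ and a fresh observation of every column. Its final state $x_T$ includes a string $\hat w$ of length $L$.

**Lemma D.2.** If $T\le L$ and $M+d\le\beta d^2/(10L)$, then $\hat w$ has score less than $T$ with probability at least $4/5$.

*Proof.* *(i) Heavy columns.* For a column $c$, let $\mathcal G_{t,c}$ consist of all secrets, the state $x_{t-1}$, and the phase-$t$ observations of all other blocks and of the earlier columns in the block of $c$. Let $D_{t,c}$ be the observation of $c$, and put
$$\Xi_{t,c}=\ln\frac{\mathbb P(x_t\mid\mathcal G_{t,c},D_{t,c})}{\mathbb P(x_t\mid\mathcal G_{t,c})}.$$
Call $c$ *heavy* in phase $t$ if $\Xi_{t,c}>N$. Let $\mathcal K_t$ be the set of columns that are heavy in some phase up to $t$, with $\mathcal K_0=\emptyset$.

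Within a block the $\Xi_{t,c}$ telescope, and their expected sum is at most $M$. Since $\mathbb Ee^{-\Xi_{t,c}}\le1$, each negative part has mean at most $1$. So a block has on average at most $(M+d)/N$ heavy columns per phase. There are $N/d$ blocks, so $\mathbb E|\mathcal K_T|\le L(M+d)/d$. Hence $|\mathcal K_T|\le\beta d$ with probability at least $9/10$.

*(ii) Each column faces a protocol.* Fix $c$. Condition on all other secrets, and on all observations of the other blocks and of the earlier columns in its block. These are independent of the secret of $c$.

Let $\kappa_t$ be the set of columns in *other* blocks that are heavy in phase $t$. It is a function of $x_{t-1}$, $x_t$, the phase-$t$ observations and the secrets of those blocks. Therefore $y_t=(x_t,\kappa_t)$ is a protocol for $c$, with the observations of later columns serving as fresh private randomness. Its light phases are exactly those in which $c$ is not heavy.

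*(iii) Lists cannot predict light columns.* For $t<T$, let $\mathcal L_{t,\sigma}$ be the set of keys listed for the side-$\sigma$ part of $\mathcal K_t$. Take it to be empty if that part has more than $\beta d$ columns. Let $\mathcal L_{T,\sigma}=\{\hat w\}$. We claim that the following holds with probability at least $9/10$.

> $(*)$ For all $t\ge1$ and all $\sigma$: if $wf(w)$ is a prefix of a member of $\mathcal L_{t,\sigma}$, then $w$ is covered for $(\mathcal K_{t-1},1-\sigma)$.

An uncovered key has $0.9r$ columns on side $1-\sigma$ outside $\mathcal K_{t-1}$. Fix $t$, $\sigma$, a level, and a set $I$ of $0.9r$ of its blocks on side $1-\sigma$. For a key $w$ of this level and $z\in\{0,1\}^I$, let $E_{w,z}$ be the event that some member of $\mathcal L_{t,\sigma}$ begins with $w$, followed by a letter equal to $z$ on $I$.

Apply Lemma C.2 in turn to each column of $w$ in $I$. This is allowed by (ii). The list, and the labels and heaviness of the other tested columns, are determined by the conditioning and by the messages of that column's protocol. We obtain
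$$\mathbb P\big(E_{w,f(w)_I},\text{ and no tested column is in }\mathcal K_{t-1}\big)\le2^{-0.9r}\sum_z\mathbb P(E_{w,z})+re^{-N}.$$
By Lemma D.1, $\sum_{w,z}\mathbb P(E_{w,z})\le N$. There are at most $2^{r/2}$ sets $I$ and at most $4^{rL}$ keys. So $(*)$ fails with probability at most
$$2L^2\,2^{r/2}\big(2^{-0.9r}N+4^{rL}re^{-N}\big)<1/10.$$

*(iv) One level per phase.* Assume $(*)$ and $|\mathcal K_T|\le\beta d$. We show by induction that every $v\in\mathcal L_{t,\sigma}$ has score at most $t-1$.

Suppose the score of $v$ is positive. Let $wz$ be a prefix of $v$ of maximum score, where $z$ is one letter. In every final segment of $wz$, at least half the letters are correct. By $(*)$, $w$ is listed for $(\mathcal K_{t-1},1-\sigma)$. For $t=1$ this is impossible. For $t>1$ it gives $w\in\mathcal L_{t-1,1-\sigma}$, and so $\mathrm{score}(v)\le\mathrm{score}(w)+1\le t-1$. ∎

## E Proof of Theorem 4.3, Step III: The Game

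**Payoffs.** Four absorbing states pay a reward vector in $\{0,1\}^2$ in each of the last $H_0=\lfloor H/2\rfloor$ steps. There are no other rewards. We divide values by $H_0$ and put $\epsilon'=\epsilon/H_0$. To *stop with payoff* $(u_1,u_2)\in[0,1]^2$ means to enter these states by a lottery with that mean. Set
$$\zeta=S^{-2},\quad Z=16rnq^2,\quad\theta=\frac{4096Zq\epsilon'}{c_1n}=\Theta\Big(\frac{q^4\epsilon}H\Big),\quad\vartheta=\frac{\lfloor\Gamma/2\rfloor+1/2}\Gamma\in\Big[\frac12,\frac34\Big].$$
Note that $\theta\le\epsilon$. Let $W$ be a $d\times d$ Sylvester–Hadamard matrix.

**Rows and probes.** Level $\ell$ is played at step $h_\ell=(L-\ell+1)\Lambda$, so level $1$ comes last. It has $Z$ *rows* $(b,i,u,g)\in[2r]\times[n]\times[q]\times\mathbb Z_{8q}$, owned by player 1. At step $h_\ell+1$ it has *probes* $(b,y,\varsigma)\in[2r]\times[d]\times\{\pm1\}$. For a given row and $j\in[d]$, put
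$$G(j)=\cos\Big(\frac{2\pi\omega^{(\ell,b,j)}_{iu}}R-\frac{2\pi g}{8q}\Big).$$
Action $a\in\{\pm1\}$ at this row has three possible effects.

- With probability $\frac1{4L}$, stop with payoff $(0,\mathbf 1\{a=1\})$.
- With probability $\frac1{4L}$, move to a probe $(b,y,\varsigma)$ drawn from the law
$$\frac1{2d}\Big(1+a\varsigma\theta\sum_jG(j)W(j,y)\Big).\tag{4}$$
- Otherwise enter a corridor that leads to a uniform row of level $\ell-1$. After level $1$, the corridor stops with payoff $(0,0)$.

The laws (4) are the only part of the game that depends on the secrets. Each level also has a *dummy row*. It stops with payoff $(0,\vartheta)$ with probability $\frac1{4L}$, stops with $(0,0)$ with probability $\frac1{4L}$, and otherwise enters the corridor.

**Decoding a policy.** Given a Markov policy, *read* a row as $+1$ if it plays $+1$ with probability above $\vartheta$, and as $-1$ otherwise. Relative to a column $j$, call a row *clear* if $|G(j)|\ge1/(8q)$. Call it *misread* if its reading differs from the sign of $G(j)$.

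Fix $(b,i)$ and suppose none of its clear rows is misread. For each $u$, at most one index $g$ near each zero of the cosine is unclear. So the indices read as $+1$ form an arc, whose midpoint is within angle $2\pi/(8q)$ of $2\pi\omega_{iu}/R$. The sum of the $q$ midpoints is then within $\pi/4$ of $\pi\mathsf c_i$ modulo $2\pi$. A circuit of size $O(q^4)$ and depth $O(q)$, which does not depend on $j$, thus recovers $\mathsf c_i$.

Apply this circuit to every item of a block, run the decoder of $\mathcal C$, and take the inner product with $\lambda$. This gives one bit per block, and hence a letter $\hat w_\ell$ per level. If at most $c_1n$ clear rows of a block are misread relative to $j$, its bit is the label of column $j$.

**Gates.** A *gate* is a state with actions $0,1$ and two distributions $\mu_0,\mu_1$ over next states. Player 1 owns the gates at even steps, and player 2 those at odd steps. Under action $a$, play moves according to $\mu_a$ with probability $\zeta$. Otherwise it stops, paying $0$ to the owner and $a$ to the other player. So the owner's value lies in $[0,\zeta]$, and the other player's value is within $\zeta$ of the probability of action $1$.

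Each gate has an intended bit, as follows.

- An AND gate has $\mu_1$ uniform on two gates of the next step, possibly equal. Its $\mu_0$ stops and pays the owner $3/4$.
- A NAND gate is an AND gate with $\mu_0$ and $\mu_1$ exchanged.
- A constant gate has two stopping lotteries, paying the owner $1$ for the intended action and $0$ for the other.
- A *reader*, at step $h_\ell-1$, has $\mu_1$ concentrated on one row and $\mu_0$ on the dummy row. Its intended bit says whether that row is read as $+1$.

The probes are gates of player 2. Between steps $h_{\ell-1}-1$ and $h_\ell+1$ we place a layered circuit, evaluated backwards in time. Its inputs are the readers of level $\ell-1$ and copies of $\hat w_1\cdots\hat w_{\ell-2}$. It outputs the key $w=\hat w_1\cdots\hat w_{\ell-1}$ and gives probe $(b,y,\varsigma)$ the intended bit
$$\mathbf 1\{\varsigma=W(J_b(w),y)\}.$$
The probes of level $1$ are constant gates.

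By Lemma D.1 and the decoder above, this circuit has size $O(nq^5)=o(S)$ and depth $O(q^2)$. Layering it with copy gates keeps its width $O(nq^5)$. It therefore fits when $c_0$ is large.

**Start.** With probability $1/2$, play enters the corridor to level $L$. Otherwise a chain of waiting states delivers it to a uniformly random gate. Under every policy, each gate is reached with probability at least $1/(2SH)$, and each row with probability at least $1/(4Z)$. All play is absorbed by step $L\Lambda+2\le H-H_0$.

**Lemma E.1.** In every $\Gamma$-granular Markov $\epsilon$-NE, the string $\hat w$ has score at least $L/2$.

*Proof.* We first show, backwards in time, that every gate plays its intended bit with probability at least $1-\zeta$.

At an AND or NAND gate, the owner's value at each input is within $2\zeta$ of that input's bit. So her values under $\mu_0$ and $\mu_1$ differ by at least $1/5$, in the intended direction. The same holds at a constant gate.

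At a reader whose row plays $+1$ with probability $p$, the difference is $(p-\vartheta+e)/(4L)$ for some $e\in[0,\zeta]$. Granularity gives $|p-\vartheta|\ge1/(2S)$. So the difference has the intended sign and magnitude at least $1/(16LS)$. This is the only use of granularity.

If a gate played the wrong action with probability above $\zeta$, correcting it alone would gain more than $\frac1{2SH}\cdot\zeta^2\cdot\frac1{16LS}>\epsilon'$. This proves the claim about gates.

Now take a row in block $(\ell,b)$, and let $j^*=J_b(\hat w_1\cdots\hat w_{\ell-1})$. Player 1's value at each probe is within $2\zeta$ of its bit. By (4) and the orthogonality of $W$, her advantage of $+1$ over $-1$ is
$$\frac\theta{4L}\big(G(j^*)+e'\big),\qquad|e'|\le4\zeta d\le\frac1{16q}.$$
A clear misread row plays the worse action with probability at least $1/4$. It therefore loses at least $\theta/(256Lq)$.

Suppose $X$ letters of $\hat w$ are incorrect. Then at least $Xc_1n$ clear rows are misread. Let player 1 switch to the better action at every row. By the performance difference identity, her gain is at least
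$$Xc_1n\cdot\frac1{4Z}\cdot\frac\theta{256Lq}=\frac{4X}L\epsilon'.$$
Hence $X\le L/4$. ∎

## F Proof of Theorem 4.3, Step IV: From Episodes to Phases

Put $\alpha=1/(16\sqrt q)$, $\Upsilon=\alpha^2/\theta^2$, $K_0=\lfloor LZ\Upsilon/2\rfloor$ and $T=\lfloor L/2\rfloor$. We show that a phase learner can simulate $K_0$ episodes per phase.

**Stacks of samples.** Under any strategy, a given row is entered with probability at most $1/Z$ from the corridor and at most $\zeta\le1/Z$ from its reader. So an episode draws from (4) at that row with probability at most $1/(2LZ)$. With probability $1-e^{-\Omega(\Upsilon)}$, a batch of $K_0$ episodes makes at most $\Upsilon/2$ such draws.

It thus suffices to have, for each row and phase, a stack of $\mathrm{Poisson}(\Upsilon)$ samples from (4) with $a=1$. Flipping $\varsigma$ gives samples for $a=-1$. The probability that any stack runs out is $o(1)$.

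**Gaussian approximation.** A stack is a random ordering of $2d$ independent Poisson counts, with means
$$\bar\mu\Big(1+\varsigma\theta\sum_jG(j)W(j,y)\Big),\qquad\bar\mu=\frac\Upsilon{2d}.$$
The law $\mathrm{Poisson}(\mu)$ is within $O(\mu^{-1/2})$ in total variation of $\mathcal N(\mu,\mu)$ rounded to the nearest integer [28]. Changing the variance to $\bar\mu$ costs a further $O(\theta d)$. There are at most $S^3$ counts over all rows and phases. Replacing all of them by rounded Gaussians of variance $\bar\mu$ therefore costs $O(\theta S^4)=o(1)$.

**Generating the Gaussians.** The vectors $(\varsigma W(j,y)/\sqrt{2d})_{y,\varsigma}$, for $j\in[d]$, are orthonormal. Subtract $\bar\mu$ from the Gaussian counts and divide by $\sqrt{\bar\mu}$. Their coordinates along these vectors are then independent $\mathcal N(\alpha G(j),1)$ variables, and the remaining coordinates are pure noise.

Now fix a column and a pair $(i,u)$. The cosine and sine vectors over $g\in\mathbb Z_{8q}$ are orthogonal, with squared norm $4q$, and $\alpha\sqrt{4q}=1/8$. So the corresponding $8q$ variables are a fixed orthogonal transform of one coordinate of an observation, padded with independent noise. Hence all stacks of a phase can be generated from one observation of each column.

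**Combining the steps.** A learner that plays at most $TK_0$ episodes is thus simulated, up to total variation $o(1)$, by a phase learner with $T$ phases and $M=S^2/H^{13}+2rL$ bits. The extra bits hold the string $\hat w$ decoded from the output policy.

Since $d^2/L=\Theta(S^2q^8/H^{13})$ and $d/L\to\infty$, Lemma D.2 applies. With probability at least $4/5-o(1)$, the score of $\hat w$ is less than $L/2$. By Lemma E.1, the output is then not a $\Gamma$-granular Markov $\epsilon$-NE. Averaging over the secrets gives a game on which the learner succeeds with probability at most $1/4$. Finally,
$$TK_0=\Theta\Big(\frac{L^2Z\alpha^2}{\theta^2}\Big)=\Theta\Big(\frac{H^4S}{\epsilon^2q^{16}}\Big),$$
which proves Theorem 4.3. ∎
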